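# First order phase transitions of the local purity of mixed states with a given spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a large bipartite mixed state with a prescribed spectrum and Haar random eigenvectors. We compute the free energy of its local purity at negative temperatures, with an additive error that vanishes uniformly in the spectrum and in the temperature. On the temperature scale where a pure state has its single first order transition, we then determine how many such transitions are compatible with a given global purity $x$ in the thermodynamic limit. There is exactly one if $x\ge 1/2$, there are at most six if $x\ge 1/4$, and every positive number occurs if $0<x<1/4$. In the last range, no finite order of the high temperature expansion determines the number of transitions.

## Introduction

The purity of a subsystem is the simplest indicator of how a quantum state is shared between two parties. For a random pure state its typical value has been known since Lubkin [1]. Facchi, Marzolino, Parisi, Pascazio and Scardicchio [2] reached its atypical values by treating it as an energy, conjugate to a fictitious inverse temperature $\beta$. At negative temperature the resulting model has one first order transition, at $\beta_-\simeq-2.455$, where a Schmidt coefficient evaporates from the sea of the others [3]. The corresponding probabilities were computed by Nadal, Majumdar and Vergassola [4], and the phase diagram for other Rényi entropies was given in [5].

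The thesis of De Pasquale [6] asks what becomes of these transitions when the global state is mixed, with purity $x<1$. The obstacle is an integral over the unitary group that no longer factorizes. In [6,7] it is expanded at high temperature. The first cumulant of the local purity depends on the spectrum only through $x$, and so does the second at leading order.

For a fixed spectrum, an exact algorithm for the law of the reduced state was given in [8], and integral representations in [9]. When the exponent is linear in the state, the integral is a spherical integral, whose low rank asymptotics are known [10,11]. To our knowledge, these results have not led to a phase diagram for the local purity.

In this paper we will evaluate the unitary integral at all negative temperatures and for all spectra. This will show how far a description in terms of $x$, or of finitely many moments, can be pushed.

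The model is defined in Sec. 1 and solved in Sec. 2. From Sec. 3 on we work in the thermodynamic limit, on the temperature scale of [3,6]. We will find the range of the evaporation temperature at given $x$, exactly at one end and asymptotically for small $x$ at the other. Sec. 4 contains the main result, the exact list of the possible numbers of first order transitions for every $x>0$. In Sec. 5 we will construct, for $0<x<1/4$, spectra whose high temperature expansions coincide to any prescribed order and whose numbers of transitions differ. The Appendix treats the particular average over spectra used in [6,7]. Positive temperatures will not be considered.

## 1. The model

Let $\dim\mathcal H_A=N$ and $\dim\mathcal H_B=M$, with $2\le N\le M$ and $L=NM$. Fix a density matrix $\Lambda=\mathrm{diag}(\lambda_1\ge\dots\ge\lambda_L)$, and set
$$\rho=U\Lambda U^\dagger=\sum_i\lambda_i|\psi_i\rangle\langle\psi_i|,\qquad \rho_A=\mathrm{Tr}_B\,\rho,\qquad \pi_A=\mathrm{Tr}\rho_A^2 ,$$
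with $U$ Haar distributed on $\mathcal U(L)$. The partition function is
$$\mathcal Z(\Lambda,\beta)=\int d\mu_H(U)\,e^{-\beta L\pi_A},\qquad b=-\beta>0. \tag{1}$$
For $N=M$ and fixed $\beta$, this is the scaling $\alpha=2$ of [6].

We will use
$$\ell(t)=-\ln(1-t),\qquad b_-=\min_{0<t<1}\frac{\ell(t)}{t^2}=2.45541\ldots \tag{2}$$
The minimum is attained only at $\mu_-=1-1/z_-=0.71533\ldots$, where $z_-\in(3,4)$ is the root larger than one of $2\ln z=z-1$. These are the pure state constants of [3,6], with $\beta_-=-b_-$.

We also need a standard fact on weak majorization. For nonincreasing, nonnegative, summable sequences,
$$\sum_{i\le k}a_i\le\sum_{i\le k}c_i\quad\forall k\qquad\Longrightarrow\qquad\sum_i a_i^2\le\sum_i c_i^2, \tag{3}$$
with equality only if $a=c$. Indeed, the difference of the two sides is $2\sum a_i(c_i-a_i)+\sum(c_i-a_i)^2$, and the first sum is nonnegative by summation by parts.

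## 2. Volume of states with large local purity

In this section we will find the local purity that is reached with probability $e^{-LR}$, for any $R\ge0$. The partition function will follow by integration.

Divide the spectrum into $N$ consecutive blocks $\lambda^{(1)},\dots,\lambda^{(N)}$ of $M$ eigenvalues each. For $t\in[0,1)^L$ define
$$m_a(t)=\sum_{(a-1)M<i\le aM}\lambda_it_i,\qquad \Pi(R)=\max\Big\{\sum_a m_a(t)^2:\ \sum_i\ell(t_i)\le R\Big\}. \tag{4}$$
The number $t_i$ will be the weight of $\psi_i$ on a preferred subspace. The cost $\sum\ell(t_i)$ is the one that also underlies low rank spherical integrals [10,11].

Since $t\le\ell(t)$, we have $\Pi(R)\le\min(1,R)$. If $t$ is admissible for $R+\delta$, then $tR/(R+\delta)$ is admissible for $R$, by convexity of $\ell$. Hence
$$0\le \Pi(R+\delta)-\Pi(R)\le\frac{2\delta}{R+\delta}\,\Pi(R+\delta)\le\frac{2\delta}{\bar R},\qquad \bar R=\max(1,R). \tag{5}$$

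### 2.1 Lower bound

Let $t$ be a maximizer in (4), and let $t^\downarrow$ be its decreasing rearrangement. The sum of any $k$ of the $m_a(t)$ is at most $\sum_{i\le kM}\lambda_it_i^\downarrow$. By (3) we may therefore assume $t=t^\downarrow$.

Let $P_1\le\dots\le P_N$ be projections on $\mathcal H_A$, with $P_a$ of rank $a$. We draw the eigenvectors one at a time. For $a=\lceil i/M\rceil$, the range of $P_a\otimes I$ has dimension at least $i$. It therefore contains a unit vector $v_i$ orthogonal to $\psi_1,\dots,\psi_{i-1}$.

Given these vectors, $\psi_i$ is uniform on the unit sphere of their orthogonal complement. Thus $|\langle v_i|\psi_i\rangle|^2\ge t_i$ has conditional probability $(1-t_i)^{L-i}$, and all these events occur together with probability at least $e^{-LR}$. When they do,
$$\mathrm{Tr}(P_k\rho_A)\ge\sum_{i\le kM}\lambda_it_i=\sum_{a\le k}m_a(t)\qquad\forall k.$$
The left side is at most the sum of the $k$ largest eigenvalues of $\rho_A$. By (3), $\pi_A\ge\Pi(R)$.

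### 2.2 Upper bound

Let $q=\lfloor c(N/\ln N)^{1/3}\rfloor$, with $c$ a small absolute constant. We may assume $q\ge1$, since otherwise the bound to be proved is trivial. For small $c$ we then have $N\ge16q$. Set
$$s=qM,\qquad r=q\min(M,\lceil100\bar R\rceil)\le s .$$
Write $\rho=\rho'+\rho''$, where $\rho'$ contains the first $r$ eigenvalues. Those of $\rho''$ are at most $1/r$.

**The small eigenvalues.** We claim that
$$\mathbb P\big(\|\rho''_A\|>1/q\big)\le\tfrac12e^{-LR}. \tag{6}$$
If $r=qM$, then $\rho_A''\le (M/r)I$ and there is nothing to prove. Otherwise $r\ge100q\bar R$, and we use the usual comparison between Haar and Gaussian matrices.

Let $G$ be an $L\times L$ matrix of independent complex Gaussians of variance $1/L$. Its polar factor $U$ is Haar distributed and independent of $|G|$, so $\mathbb E[G\,|\,U]=\kappa U$ with $\kappa=L^{-1}\mathbb E\,\mathrm{Tr}|G|$. The corresponding second and fourth moments of $|G|$ are $1$ and $2$, and Hölder's inequality gives $\kappa^2\ge1/2$. For a unit vector $v\in\mathcal H_A$, Jensen's inequality now yields
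$$\mathbb E\exp\Big(\frac{rL}4\langle v|\rho_A''|v\rangle\Big)\le\prod_{i>r}\Big(1-\frac{r\lambda_i}2\Big)^{-M}\le e^{rM}.$$
Hence $\langle v|\rho''_A|v\rangle>1/(2q)$ has probability at most $e^{-rL/(16q)}\le e^{-6L\bar R}$. The norm of $\rho_A''$ is at most twice the maximum of this quadratic form on a $1/4$-net of the sphere. Such a net can be chosen with at most $9^{2N}$ points, and (6) follows.

**Reduction to $q$ local directions.** We have $\pi_A\le\mathrm{Tr}\rho_A'^2+2\|\rho_A''\|$. The eigenvalues of $\rho'_A$ beyond the first $q$ contribute at most $1/q$ to its purity.

Let $\mathcal N$ be a $1/q$-net, in operator norm, of the isometries $V:\mathbb C^q\to\mathcal H_A$, with $|\mathcal N|\le(3q)^{2Nq}$. Passing to the nearest point of $\mathcal N$ changes $\mathrm{Tr}(V^\dagger\rho_A'V)^2$ by at most $4/q$. Outside the event in (6), therefore,
$$\pi_A\le\max_{V\in\mathcal N}\mathrm{Tr}(V^\dagger\rho_A'V)^2+7/q. \tag{7}$$

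**The large eigenvalues.** Fix $V$, and let $T$ consist of the first $r$ columns of $(V\otimes I)^\dagger U$. It is distributed as an $s\times r$ corner of a Haar unitary. Let $t_1\ge\dots\ge t_r$ be the eigenvalues of $T^\dagger T$, and set $t_i=0$ for $i>r$. We have
$$V^\dagger\rho'_AV=\mathrm{Tr}_B\,\sigma,\qquad \sigma=T\,\mathrm{diag}(\lambda_1,\dots,\lambda_r)\,T^\dagger .$$

By Ky Fan's principle, the sum of the $k$ largest eigenvalues of $\mathrm{Tr}_B\sigma$ is at most the sum of the $kM$ largest eigenvalues of $\sigma$. By Horn's inequality for the singular values of a product [12], the latter is at most $\sum_{i\le kM}\lambda_it_i$. From (3),
$$\mathrm{Tr}(V^\dagger\rho_A'V)^2\le\sum_am_a(t)^2\le\Pi(Y_V),\qquad Y_V=-\ln\det(I-T^\dagger T). \tag{8}$$

The determinant is a product of independent $\mathrm{Beta}(\alpha_i,s)$ variables, with $\alpha_i=L-s-i+1$ and $1\le i\le r$. This is the complex form of Wilks' distribution, and follows from Selberg's integral for the Jacobi ensemble [13]. Taking $\gamma=L-3s$, we get
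$$\mathbb E\,e^{\gamma Y_V}=\prod_{i=1}^r\prod_{j=0}^{s-1}\frac{\alpha_i+j}{\alpha_i+j-\gamma}\le(L/s)^{rs}\le N^{rs}.$$
Markov's inequality and a union bound give
$$\frac1L\ln\mathbb P\Big(\max_{V\in\mathcal N}Y_V>R+\frac{\bar R}q\Big)\le-R-\frac{\bar R}q+\frac{6q\bar R}N+\frac{101q^2\bar R\ln N}N+\frac{2q\ln 3q}M .$$
For small $c$ the right side is at most $-R-\bar R/(2q)$, so this probability is at most $\frac12e^{-LR}$. Combining (5)–(8), we find that $\pi_A\le\Pi(R)+9/q$ except with probability at most $e^{-LR}$. We have proved the following.

**Theorem 1.** *There is an absolute constant $C$ such that, with $\varepsilon_N=C(\ln N/N)^{1/3}$, for all $2\le N\le M$, all spectra and all $R\ge0$,*
$$\mathbb P\big(\pi_A>\Pi(R)+\varepsilon_N\big)\le e^{-LR}\le\mathbb P\big(\pi_A\ge\Pi(R)\big).$$

### 2.3 The partition function

For a nonnegative sequence $\lambda$ with sum at most one, define
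$$g_\lambda(b)=\sup_t\Big[b\Big(\sum_i\lambda_it_i\Big)^2-\sum_i\ell(t_i)\Big]. \tag{9}$$
The blocks in (4) decouple under the Legendre transform:
$$g:=\sup_R\,[b\Pi(R)-R]=\sum_ag_{\lambda^{(a)}}(b).$$
The lower bound in Theorem 1 gives $\mathcal Z\ge e^{Lg}$. Integrating the upper bound over the quantiles of $\pi_A$, and splitting the integral at $R=b$, gives
$$\mathcal Z\le e^{bL\varepsilon_N}\int_0^\infty e^{L(b\Pi(R)-R)}L\,dR\le e^{bL\varepsilon_N}(1+bL)\,e^{Lg}.$$

For $b\ge1$, the factor $1+bL$ is absorbed by increasing $C$. For $b\le1$ we have $g=0$, by (2) and the Cauchy–Schwarz inequality. Since $b^{-1}\ln\mathcal Z$ is nondecreasing in $b$, the bound at $b=1$ covers this range too.

**Theorem 2.** *After increasing the absolute constant in $\varepsilon_N$, for all $2\le N\le M$, all spectra and all $b>0$,*
$$0\le\frac1L\ln\mathcal Z(\Lambda,-b)-\sum_{a=1}^Ng_{\lambda^{(a)}}(b)\le b\,\varepsilon_N .$$

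Thus the free energy $-(\beta L)^{-1}\ln\mathcal Z$ is known within $\varepsilon_N$ on the whole negative axis.

## 3. Negative temperatures: thermodynamics of the system

We now let $N\to\infty$, with $M\ge N$ and $b$ fixed, along spectra whose $i$-th eigenvalue converges for each $i$. We call the limit $\lambda$ a *limit spectrum*. It can be any nonincreasing nonnegative sequence with $S=\sum\lambda_i\le1$, the missing mass being carried by vanishing eigenvalues. Since $\lambda_i\le1/i$, the global purity converges to $x=\sum\lambda_i^2$. We assume $x>0$ and write $S_k=\lambda_1+\dots+\lambda_k$.

If $\lambda_i\le1/(2b)$, one may take $t_i=0$ in (9), because $2b\lambda_it_i\le\ell(t_i)$. Hence $g_\lambda(b)$ is a continuous function of the first $\lceil2b\rceil$ eigenvalues, and only the first block contributes when $M\ge2b$. Theorem 2 gives
$$L^{-1}\ln\mathcal Z\longrightarrow g_\lambda(b). \tag{10}$$
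By convexity, the canonical average of $\pi_A$ tends to $g'_\lambda(b)$ wherever this derivative exists.

A *first order transition* is a point where $g'_\lambda$ jumps. We denote the number of such points by $\nu(\lambda)$. Since $g_{c\lambda}(b)=g_\lambda(c^2b)$, this number is unchanged by rescaling $\lambda$.

### 3.1 Entropy as a function of the local purity

For $0<\theta\le\lambda_1$, the function $\ell(t_i)-\lambda_it_i/\theta$ is minimal at $t_i=(1-\theta/\lambda_i)_+$. The least cost $I(u)$ of $(\sum\lambda_it_i)^2=u$ is therefore given parametrically by
$$u=m(\theta)^2,\qquad m(\theta)=\sum_i(\lambda_i-\theta)_+,\qquad I(u)=\sum_{\lambda_i>\theta}\ln\frac{\lambda_i}\theta . \tag{11}$$
This is the reverse water-filling rule for Gaussian sources in rate distortion theory [14]. The entropy density, measured from its typical value, is $-I$. For a pure state $I(u)=-\ln(1-\sqrt u)$, in agreement with [4].

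Let $k$ be the number of eigenvalues above $\theta$. Then $I$ is continuously differentiable on $(0,S^2)$, and
$$I'(u)=\frac1{2\theta\, m(\theta)},\qquad I''(u)=\frac{S_k-2k\theta}{4k\theta^2m(\theta)^3}, \tag{12}$$
where the second formula holds when $\theta$ is not an eigenvalue. We also note that
$$\theta\,m(\theta)=\max_j\ \theta(S_j-j\theta), \tag{13}$$
with the maximum attained at $j=k$.

We have $g_\lambda(b)=\max_u[bu-I(u)]$. The one-sided derivatives of $g_\lambda$ are the smallest and the largest maximizer, and both are nondecreasing in $b$. A positive maximizer satisfies $I'(u)=b$.

### 3.2 First order phase transitions

The ratio $I(u)/u$ diverges at both ends of $(0,S^2)$. It therefore attains its minimum $b_1$ at some $u_1>0$, with parameter $\theta_1$. For $b<b_1$ the only maximizer is $u=0$, and at $b_1$ it coexists with $u_1$. This is the first transition, which continues the evaporation of [3].

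The condition $I(u_1)=u_1I'(u_1)$ reads
$$\sum_{\lambda_i>\theta_1}\Big[2\ln\frac{\lambda_i}{\theta_1}-\frac{\lambda_i}{\theta_1}+1\Big]=0 .$$
Since $2\ln z>z-1$ for $1<z\le3$, it follows that $\lambda_1>3\theta_1$.

Consider any later transition, with extreme maximizers $u_-<u_+$. Then $I'(u_\pm)=b$, and the average of $I'$ over $[u_-,u_+]$ is also $b$. As $I'$ is not constant on any interval, it has a minimum in the interior.

There $\theta m(\theta)$ has a local maximum, and by (13) so does the parabola $\theta(S_k-k\theta)$. Thus
$$\theta=\frac{S_k}{2k}<\lambda_k .$$
Moreover $\theta<\theta_1$, so that $2k\theta=S_k>3\theta+(k-1)\theta$, which forces $k\ge3$. Different transitions give different values of $\theta$, and hence different values of $k$. We conclude that
$$1\le\nu(\lambda)\le1+|K(\lambda)|,\qquad K(\lambda)=\{k\ge3:\ S_k<2k\lambda_k\}. \tag{14}$$
The set $K(\lambda)$ is finite, because $k\lambda_k\to0$.

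### 3.3 The evaporation temperature

By (2) and the Cauchy–Schwarz inequality,
$$\Big(\sum\lambda_it_i\Big)^2\le x\sum t_i^2\le\frac x{b_-}\sum\ell(t_i).$$
Hence $b_1\ge b_-/x$. Equality requires $t\propto\lambda$ and $t_i\in\{0,\mu_-\}$, so it holds exactly when the nonzero $\lambda_i$ are equal. Using only $t_1$, we also get $b_1\le b_-/\lambda_1^2$.

For an upper bound in terms of $x$, let $J(m)=I(m^2)$. Then
$$J'=1/\theta\ge1/\lambda_1,\qquad J(m)\ge b_1m^2,\qquad x=2\int_0^S\theta\,dm .$$
Let $\phi(z)=1/z$ for $z\ge1/\lambda_1$, continued by its tangent line for smaller $z$. By convexity,
$$\phi(2b_1m)-\theta\ge\theta^2\,(J'-2b_1m).$$
The integral of the right side over any $[0,S']$, with $S'<S$, is nonnegative. This follows by integration by parts, since $\theta^2$ is decreasing and $J-b_1m^2\ge0$. As $2b_1\lambda_1\ge2b_1x>1$, we obtain
$$xb_1\le\int_0^{2b_1}\phi(z)\,dz=\frac32+\ln(2b_1\lambda_1)\le\frac32+\frac12\ln(4b_-b_1). \tag{15}$$

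In the other direction, take $S_k=\sqrt{k/r}$ for $k\le r$, and $\lambda_k=0$ beyond. By (13), $\theta m\le1/(4r)$, so $b_1\ge2r$. The purity is $(\ln r+O(1))/(4r)$, and therefore $xb_1\ge\frac12\ln r-O(1)$.

Given a small $x$, choose the largest $r$ for which this purity is at least $x$, so that $r$ is of order $x^{-1}\ln(1/x)$. Rescaling to purity $x$ leaves $xb_1$ unchanged. Together with (15), this proves the following.

**Theorem 3.** *Among the limit spectra of purity $x\in(0,1]$, the minimum of $b_1$ is $b_-/x$. It is attained exactly when the nonzero eigenvalues are equal. As $x\to0$, the supremum satisfies*
$$x\,\sup b_1=\tfrac12\ln\tfrac1x+\tfrac12\ln\ln\tfrac1x+O(1).$$

## 4. Number of phase transitions versus global purity

We will first find the largest purity compatible with a given set $K(\lambda)$. We will then show that each of its elements can produce a separate transition.

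### 4.1 Extremal spectra

Let $K=\{k_1<\dots<k_p\}$, with $k_1\ge3$, and set $k_0=1$. We define a spectrum $\lambda^K$ through its partial sums:
$$S^K_j=1\quad(j\ge k_p),\qquad S^K_j=\frac{k_i+j}{2k_i}\,S^K_{k_i}\quad(k_{i-1}\le j\le k_i). \tag{16}$$
For $k_{i-1}<j\le k_i$, its entries equal $c_i=S^K_{k_i}/(2k_i)$. It is nonincreasing, because $\lambda_1^K=(k_1+1)c_1$ and $c_{i+1}=2k_ic_i/(k_i+k_{i+1})$. Let $X(K)$ be its purity.

If $k\in K(\lambda)$ and $j<k$, then
$$S_j\le S_k-(k-j)\lambda_k<\frac{k+j}{2k}\,S_k .$$
When $K\subseteq K(\lambda)$, descending from $k_p$ gives $S_j\le S^K_j$ for all $j$, strictly for $j=1$. By (3),
$$x<X(K). \tag{17}$$

It remains to optimize over $K$. Let $j=\max K$, and add an element $k=j+d$. By (16), the purity $X$ becomes
$$X'=X\Big(\frac{j+k}{2k}\Big)^2+\frac d{4k^2}. \tag{18}$$
In particular, the numbers $x_p=X(\{3,\dots,p+2\})$ obey
$$x_1=\frac12,\qquad x_{p+1}=\frac{(2p+5)^2x_p+1}{(2p+6)^2}. \tag{19}$$
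The next values are
$$x_2=\tfrac{51}{128},\quad x_3=\tfrac{4259}{12800},\quad x_4=0.28653\ldots,\quad x_5=0.25216\ldots,\quad x_6=0.22553\ldots$$

Introduce $y(K)=(4X(K)-1)\max K$, which equals $3$ for every one-element set. Eq. (18) becomes
$$y-y'=d-\frac{d(1+Xd)}{j+d}=\frac d{j+d}\,\big[j-1+(1-X)d\big]. \tag{20}$$
The first form shows that this decrement increases with $j$ and decreases with $X$. The second shows that it increases with $d$.

Set $y_p=(p+2)(4x_p-1)$. We claim that $y(K)\le y_p$ whenever $|K|=p\le6$. This is true for $p=1$. Suppose that it holds for some $p\le5$. Since $y_p>0$ and $j=\max K\ge p+2$,
$$X(K)=\frac14+\frac{y(K)}{4j}\le x_p .$$
The decrement (20) is then at least its value at $(j,d,X)=(p+2,1,x_p)$, which is $y_p-y_{p+1}$. This proves the claim for $p+1$.

Finally $y_6<0$, so $X(K)<1/4$ for every set of six elements. From (14) and (17) we obtain
$$\nu(\lambda)\ge p+1\quad\Longrightarrow\quad\begin{cases}x<x_p,&1\le p\le5,\\[2pt] x<1/4,&p\ge6.\end{cases} \tag{21}$$

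### 4.2 Birth of the new transitions

Let $\lambda$ be any limit spectrum such that
$$\lambda_2\le\lambda_1/4,\qquad S_k\ge2k\lambda_k\quad\forall k\ge2, \tag{22}$$
with equality in the second condition on a set $K$ of $p$ indices. By (12), $I$ is strictly convex where $\theta<\lambda_1/2$.

At $\theta_*=\lambda_1/z_-\in(\lambda_1/4,\lambda_1/3)$, only $\lambda_1$ contributes to (11). The tangent to $I$ at $u_*=m(\theta_*)^2$ passes through the origin. It lies below $I$ on the left by (2), and on the right by convexity. Thus $b_1=I'(u_*)$, and every $u\in(u_*,S^2)$ is the unique maximizer at $b=I'(u)$.

This applies in particular to the points
$$v_k=m(\lambda_k)^2=(S_k-k\lambda_k)^2,\qquad k\in K.$$
They are distinct, because $S_k-2k\lambda_k$ strictly decreases along a run of equal positive eigenvalues. Choose disjoint intervals $[b'_k,b''_k]\subset(b_1,\infty)$ with $I'(v_k)$ in their interiors.

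Now let $\lambda^\epsilon\to\lambda$ entrywise, where the $\lambda^\epsilon$ are limit spectra with $K\subseteq K(\lambda^\epsilon)$. By (12), the perturbed function $I_\epsilon$ has negative second derivative for $\theta$ just below $\lambda_k^\epsilon$. This also holds if that eigenvalue is repeated, by the observation on runs. There are therefore points $w_k^\epsilon\to v_k$ that are not maximizers for any $b$.

On the other hand, the convex functions $g_{\lambda^\epsilon}$ converge to $g_\lambda$, so their one-sided derivatives converge at $b_k'$ and $b_k''$. For small $\epsilon$, the maximizers at $b'_k$ are positive and smaller than $w^\epsilon_k$, while those at $b_k''$ are larger. The derivative must then jump inside each interval, and none of these jumps is the first transition. Hence
$$\nu(\lambda^\epsilon)\ge p+1\qquad\text{for small }\epsilon. \tag{23}$$

The spectrum $\lambda^K$ satisfies (22), with equality exactly on $K$, since $S^K_j-2j\lambda^K_j=(k_i-j)c_i$ for $k_{i-1}<j\le k_i$. Lower its first entry by a small $\epsilon$. Then $K(\lambda^\epsilon)=K$, and (14) and (23) give exactly $p+1$ transitions. By rescaling, this number occurs at every purity $0<x<X(K)$.

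The choice $K=\{3,\dots,p+2\}$ covers all $x<x_p$. The choice $K=\{n+1,\dots,n+p\}$ covers all $x<1/4$, because $\lambda_1^K\to1/2$ as $n\to\infty$. Thus (21) is sharp.

**Theorem 4.** *Let $0<x\le1$ and $p\ge1$. In the limit (10), a limit spectrum of purity $x$ with exactly $p+1$ first order transitions exists if and only if*
$$x<x_p\quad\text{for }p\le5,\qquad\qquad x<\tfrac14\quad\text{for }p\ge6,$$
*where $x_p$ is given by (19).*

## 5. High temperature expansion

The $j$-th moment of $\pi_A$ is a symmetric polynomial of degree $2j$ in the eigenvalues. It therefore depends only on $\mathrm{Tr}\Lambda^k$ for $k\le2j$, as is explicit in [6,7]. In this section we will fix all these traces up to $k=2n$ and vary the number of transitions.

Let $0<x<1/4$. Choose $h_1>\dots>h_{2n}>0$ such that
$$\sum h_i^2=x,\qquad H=\sum h_i<\tfrac12,\qquad 2kh_k<h_1\quad(2\le k\le2n).$$
It suffices to take $h_1$ close to $\sqrt x$ and the other entries very small.

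The first $2n$ power sums are local coordinates near $h$, because their Jacobian is a nonzero multiple of a Vandermonde determinant. Let $\tau$ be any finite nonincreasing sequence with sum $1-H$ and entries in $(0,\delta]$. Its $k$-th power sum is at most $\delta^{k-1}$. For small $\delta$ we can therefore find $h(\tau)$ near $h$, depending continuously on $\tau$, such that
$$\sum h_i(\tau)=H,\qquad \sum h_i(\tau)^k+\sum\tau_i^k=\sum h_i^k\quad(2\le k\le2n).$$
We take $\delta$ so small that the strict inequalities on $h$ persist and $h_{2n}(\tau)>\delta$. All the spectra $\lambda=(h(\tau),\tau)$ then have finite rank, unit trace, purity $x$ and the same first $2n$ power sums.

**One transition.** Fix $0<c<\min(\delta,H/2)$. Take $\lambda_k=c/k$ for $k>2n$ until the trace reaches one, reducing the last entry if necessary. Then $K(\lambda)$ is empty, and $\nu(\lambda)=1$ by (14).

**Many transitions.** For a large integer $j$, take
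$$\lambda_k=\frac H{2n+j}\quad(2n<k\le j),\qquad \lambda_k=\frac{S_{k-1}}{2k-1}\quad(j<k<j+p).$$
These entries are nonincreasing and smaller than $\delta$, and $S_{j+p-1}\to2H<1$ as $j\to\infty$. Complete the trace with entries $c/k$, as before. The resulting spectrum satisfies (22), with equality exactly on $K=\{j,\dots,j+p-1\}$.

Now multiply the entries with $2n<k<j+p$ by $1+\epsilon$, shrink the later ones proportionally to preserve the trace, and readjust $h(\tau)$. For $k\in K$ we get
$$S_k^\epsilon=H+(1+\epsilon)(S_k-H)<2k\lambda_k^\epsilon .$$
Thus $K(\lambda^\epsilon)=K$ for small $\epsilon$, and (14) and (23) give $p+1$ transitions.

**Theorem 5.** *For every $0<x<1/4$ and all $n,p\ge1$, there are two spectra of finite rank, unit trace and purity $x$ with the following properties. Their partition functions agree exactly through order $\beta^n$, in every dimension large enough to contain both. In the limit (10), the first has one first order transition and the second has $p+1$.*

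## 6. Overview

The table collects the largest numbers of first order transitions allowed by Theorem 4.

| Global purity | Largest number |
|---|---|
| $1/2\le x\le1$ | 1 |
| $0.39843\ldots\le x<1/2$ | 2 |
| $0.33273\ldots\le x<0.39843\ldots$ | 3 |
| $0.28653\ldots\le x<0.33273\ldots$ | 4 |
| $0.25216\ldots\le x<0.28653\ldots$ | 5 |
| $1/4\le x<0.25216\ldots$ | 6 |
| $0<x<1/4$ | unbounded |

The first threshold is realized by the spectrum $(2/3,1/6,1/6)$. For $b\ge6$, Eq. (12) gives $m=\frac12+\frac12\sqrt{1-6/b}$. The local purity is continuous at $b=6$, but the specific heat diverges there. Moving a little weight from the first eigenvalue to the other two turns this point into a second first order transition.

The table refers to fixed $\beta$ in (1). Theorem 2 also covers $b=BM$, which for $N=M$ is the scaling $\alpha=3$ of [6], and there the other blocks contribute. Take any $0<x<1$, and $w_1>\dots>w_p>0$ with sum $1-\sqrt x$. Fill the $a$-th block with the value $w_a/M$, and add $\sqrt x$ to $\lambda_1$. By convexity of $\ell$, the quantity $(LM)^{-1}\ln\mathcal Z$ tends to
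$$\max_t\big[B(\sqrt x+w_1t)^2-\ell(t)\big]+\sum_{a=2}^p\max_t\big[Bw_a^2t^2-\ell(t)\big].$$
This sum of convex functions has a kink at each $B=b_-/w_a^2$ with $a\ge2$. On this larger scale, the number of transitions is therefore unbounded for every $0<x<1$.

## Conclusions and outlook

We have computed the negative temperature free energy of the local purity on an arbitrary unitary orbit. On the scale of the pure state transition, the presence of a single first order transition is guaranteed by the global purity exactly when $x\ge1/2$. Below $x=1/4$, neither the purity nor any finite number of moments determines how many there are.

Our error term is additive, so it does not resolve purities of order $1/N$, which govern positive temperatures. Furthermore, the local purity of a mixed state is not an entanglement measure, and the transitions found here concern local mixedness. Since the bounds of Sec. 2 rest on majorization, it would be interesting to extend them to other Rényi entropies and to follow the thresholds $1/2$ and $1/4$ as the Rényi index varies.

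## Appendix. Average over the spectrum

In [6,7] the integral (1) is averaged over the simplex with the weight $\Delta(\lambda)^2\,\delta(x-\sum\lambda_i^2)$, where $\Delta$ is the Vandermonde determinant. The Coulomb gas analysis of [3,4] indicates that a single eigenvalue is then of order one. We prove the estimate that we need, for fixed $0<x<1$.

Let
$$W_n=\frac{\Gamma(n+1)\prod_{k\le n}\Gamma(k)^2}{\Gamma(n^2)}$$
be the integral of $\Delta^2$ over the simplex in $n$ variables [6]. Then $W_{n-1}/W_n=e^{O(n\ln n)}$. For ordered points $\lambda,\eta$ of the simplex,
$$\Delta\big((1-1/n)\lambda+\eta/n\big)^2\ge e^{-n}\Delta(\lambda)^2 .$$
Integrating over $\eta$ shows that $\max\Delta^2\le W_ne^{O(n\ln n)}$.

Fix a small $\epsilon>0$ and set $k=\lceil\epsilon^{-2}\rceil$. If $\lambda_2>\epsilon$, then $S_k^2\ge x-1/k+2\epsilon^2\ge x+\epsilon^2$. Bound by one every factor of $\Delta^2$ that involves one of the first $k$ eigenvalues, and use homogeneity for the rest. The constraint surface is part of a sphere of radius at most one, so the weight of this event is at most
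$$\big(1-\sqrt{x+\epsilon^2}\big)^{L^2}\,W_L\,e^{O(L\ln L)}. \tag{24}$$

To bound the total weight from below, write $\lambda=(1-w,w\eta)$, with $\eta$ in the simplex in $L-1$ variables. The Jacobian is $w^{L-2}$. Restrict to $\max\eta_i\le x/4$. This retains a fraction $1-o(1)$ of $W_{L-1}$, since the mean of $\sum\eta_i^2$ is $O(1/L)$ [1].

The purity constraint then has a root $w\in[1-\sqrt x,\,1-\sqrt{3x/4}]$. There the delta function contributes at least $1/2$, and $\lambda_1-\lambda_i\ge\sqrt x/2$ for $i\ge2$. The total weight is thus at least
$$(1-\sqrt x)^{L^2}\,W_L\,e^{-O(L\ln L)}.$$

Comparing with (24), we find that $\lambda_2>\epsilon$ has probability at most $e^{-c(x,\epsilon)L^2}$ for large $L$, with $c(x,\epsilon)>0$. Its contribution is negligible, because $1\le\mathcal Z\le e^{bL}$. On the complementary event, $x-\epsilon\le\lambda_1^2\le x$, and for $\epsilon<1/(2b)$ only $\lambda_1$ contributes in Theorem 2. Letting $N\to\infty$ and then $\epsilon\to0$, we obtain
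$$\frac1L\ln\langle\mathcal Z\rangle_x\longrightarrow\max_t\,\big[bxt^2-\ell(t)\big].$$

On this scale, the ensemble of [6,7] therefore has a single first order transition, at $\beta=\beta_-/x$, where the local purity jumps from $0$ to $x\mu_-^2$. By Theorem 3, no limit spectrum of the same purity has a transition closer to $\beta=0$.
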